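# Order-based Robustness Margins for Symbolic Controllers under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a state-dependent perturbation a given symbolic controller can tolerate under a reachability or recurrence specification. The margin of Ait Si, Girard and Saoud is the threshold for preserving the predecessor computations of the synthesis algorithm. The specification itself imposes a simple ceiling: the perturbation must not be able to hold the state in place. We determine how closely this ceiling can be approached at many states simultaneously.

We consider grid abstractions with cell size $h$ and sampling period $\tau$, whose one-step displacement sets are convex with size and Lipschitz constant $O(\tau)$. A cell is called regular if the controller is constant on a fixed target-free neighborhood of it, and reaches the target from it in bounded time under some constant perturbation of order $\tau$. A random reordering of the winning cells gives a margin that is always valid. At each regular cell, this margin is of order $\tau$, and its expected distance to the ceiling is $O(\tau^2\log(1/\tau)+h)$. A three-dimensional nonholonomic example shows that no valid margin can improve the order $\tau^2\log(1/\tau)$. In contrast, on a fixed cube of regular cells, as $\tau$ and $h/\tau$ tend to zero, the fixed-point margin averages at most half of the ceiling and has minimum $O(h)$.

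## 1. Introduction

Symbolic control replaces a dynamical system by a finite abstraction, solves a game on that abstraction, and refines the winning strategy into a controller [3], [4]. The resulting guarantee covers the modeled disturbances. It is therefore useful to know how much additional perturbation the controller withstands.

One line of work builds prescribed margins into the abstraction [5], or uses rank functions to bound the effect of disturbances [6]. Another studies the largest constant perturbation that an attractor withstands [8], and its behavior under sampling [9]. For finite systems, [7] describes tolerance by a family of maximal sets of added transitions. That family reduces to one set for invariance properties under invariant controllers, but not in general.

Ait Si, Girard and Saoud introduced state-dependent margins, first for the abstraction [2] and then for the specification [1]. The margin in [1] is computed from the iterates of the fixed-point algorithm, and is the sharp threshold for preserving their predecessors. A controller may, however, remain correct after the iterates have changed. For reachability and recurrence, the margins at different cells also compete, because perturbations that are harmless separately can together close a loop outside the target. This leads to the question addressed here: *How close can a single valid margin come to the best margin of every cell, and how much of this does the fixed-point margin capture?*

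We answer it for fast-sampled systems with convex, Lipschitz displacement sets. The answer concerns *regular* cells, where the controller is locally constant and has some uniform robustness (Definition 3). It is expressed through the *stall bound* $\sigma(q)$, the smallest perturbation that keeps the abstraction in the cell $q$. At regular cells this bound is of order $\tau$. The contributions are the following.

1. We construct a random valid margin that is of order $\tau$ at every regular cell and, in expectation, within $O(\tau^2\log(1/\tau)+h)$ of $\sigma$ there. For a given controller, the best mean margin on regular cells thus depends to first order only on the local dynamics.
2. We prove that the order $\tau^2\log(1/\tau)$ is optimal, even when each cell is compared with its own best margin instead of $\sigma$.
3. We show that on fixed cubes of regular cells the margin of [1] asymptotically loses at least a factor of two in the mean, and falls to $O(h)$ at some cell.

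The closest mathematical precedent is Alberti's theorem that a vector field agrees with a gradient outside a set of small measure [10]. Oleinik [11] recently proved a version in which the potential remains monotone along a cone field, provided a strictly monotone $C^1$ function exists. That theorem can be viewed as a qualitative continuous-time counterpart of our first contribution. It concerns differentials and involves no step length. Here trajectories jump, no smooth Lyapunov function is assumed, and the aim is the sharp rate.

Our construction borrows random hierarchical partitions from [12], [13]. Related vertex orderings of directed graphs appear in [14], [15]. The additional requirement here is that every cut must respect every nominal transition.

**Table I.** Results on a fixed cube of regular cells, for small $\tau$ and $h/\tau$. Brackets denote the mean.

| Margin | Mean | Minimum | Result |
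|---|---|---|---|
| Fixed-point [1] | $\le\frac12\langle\sigma\rangle+O(\tau^{3/2}+h)$ | $O(h)$ | Thm. 3, Cor. 1 |
| Order-based | $\ge\langle\sigma\rangle-O(\tau^2\log\frac1\tau+h)$ | order $\tau$ | Thm. 2 |
| Any, for system (7) | $\le\langle\sigma\rangle-C_1\tau^2\log\frac1\tau$ | | Thm. 4 |

Section 2 fixes the setting. Section 3 presents the reordering algorithm, with a bound that needs no assumption on the sampling period. Section 4 treats fast sampling, Section 5 compares the margins, and Section 6 contains the examples and the lower bound. Proofs are in the appendix.

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the infinity norm and $\mathcal B_r$ for its closed ball of radius $r$ about the origin. Distances, diameters and the Hausdorff distance $d_H$ refer to this norm. The dual norm is $\|\cdot\|_1$, and $x_i$ is the $i$-th coordinate of $x$. The mean of $g$ over a nonempty finite set $B$ is $\langle g\rangle_B$.

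### 2.1 Symbolic abstraction

Consider the system $x^+=f(x,u,d)$, with $x\in\mathbb R^n$ and $d\in D$. Partition $\mathbb R^n$ into cubes of side $h$, and identify each cell with its center in $\Lambda=h\mathbb Z^n$. The state set consists of finitely many cells $X_d\subset\Lambda$, and all other cells are losing. The input set $U_d$ is finite.

Let $\overline f(q,v,D)$ be a compact over-approximation of the set reached from the cell $q$ under the input $v$. Define the *displacement set*
$$E(q,v)=\overline f(q,v,D)-q+\mathcal B_{h/2}.$$
As in [1], a cell $p$ is a successor of $(q,v)$ under a perturbation of radius $s$ if its closure meets $\overline f(q,v,D)+\mathcal B_s$. This is equivalent to $\operatorname{dist}(p-q,E(q,v))\le s$. A successor always exists.

**Assumption 1.** The sets $E(q,v)$ are convex, and there are $\lambda,\ell>0$ such that, for all $p,q\in X_d$ and $v\in U_d$,
$$E(q,v)\subseteq\mathcal B_\lambda,\qquad d_H\big(E(p,v),E(q,v)\big)\le\ell\|p-q\|.$$

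For the usual growth-bound abstraction [4] of a Lipschitz system with sampling period $\tau$ and $h=O(\tau)$, both constants are $O(\tau)$.

### 2.2 Controllers and tolerated perturbations

Fix a target $X_T\subseteq X_d$ and a controller $\kappa:Y\to U_d$ with domain $Y\subseteq X_d$. Put $K=Y\cap X_T$ and $\Omega=Y\setminus X_T$. For $q\in\Omega$ and $p\in\Lambda$, let
$$E(q)=E(q,\kappa(q)),\qquad c(q,p)=\operatorname{dist}(p-q,E(q)),\qquad\sigma(q)=c(q,q).$$
Thus $c(q,p)$ is the smallest perturbation that allows a step from $q$ to $p$, and $\sigma(q)\le\lambda$ is the stall bound.

Given $\varepsilon:\Omega\to\mathbb R_{\ge0}$, an *$\varepsilon$-path* is a sequence $q^0,q^1,\dots$ with $c(q^k,q^{k+1})\le\varepsilon(q^k)$. It stops at its first cell outside $\Omega$, and is infinite if there is no such cell.

**Definition 1.** The map $\varepsilon$ is *tolerated* if every $\varepsilon$-path from $\Omega$ is finite and ends in $K$.

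We assume throughout that Assumption 1 holds and that $\kappa$ is nominally correct, so the zero map is tolerated. In particular, $\sigma>0$.

Until it leaves $\Omega$, a concrete closed-loop trajectory perturbed by at most $\varepsilon(q)$ in each cell $q$ follows an $\varepsilon$-path. Tolerance therefore ensures reachability for the concrete system. For recurrence, one requires in addition that the perturbed successors of $K$ remain in $Y$. This is the safety margin of [1] on $K$, and it does not interact with the choice of $\varepsilon$ on $\Omega$. We can thus treat both specifications together.

For a constant $s\ge0$, let $T_s(q)$ be the largest number of steps of an $s$-path from $q$ if all such paths end in $K$, and let $T_s(q)=\infty$ otherwise. This quantity is nondecreasing in $s$, its finite values are at most $|\Omega|$, and
$$T_s(q)=1+\max\{T_s(p):c(q,p)\le s\},\qquad q\in\Omega.\tag{1}$$

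### 2.3 The fixed-point margin

In this notation, the margin of [1] with respect to a set $A\subseteq X_d$ is
$$\eta(q,A)=\min_{p\in\Lambda\setminus A}c(q,p).$$
Define
$$\gamma_{\rm fp}(q)=\eta\big(q,\{p:T_0(p)<T_0(q)\}\big).\tag{2}$$

Suppose that $\kappa$ selects inputs from the reachability controller of [1], and let $X_j$ be the state projection of its $j$-th iterate. Then $X_1=K$. A cell that first appears in $X_j$, $j\ge2$, has all its successors in $X_{j-1}$, but not all in $X_{j-2}$. Hence $X_j=\{T_0\le j-1\}$, and (2) is exactly the margin of [1, Proposition 5].

For recurrence, the same argument applies to the last inner iteration. The recurrence margin of [1] is computed from a list containing these iterates, so it is at most $\gamma_{\rm fp}$.

## 3. General results for order-based margins

### 3.1 Orders and the stall bound

The fixed-point algorithm adds cells a layer at a time. We add them one at a time. For a strict total order $\prec$ on $\Omega$, let
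$$\gamma_\prec(q)=\eta\big(q,K\cup\{p\in\Omega:p\prec q\}\big).$$
The order is *admissible* if $\gamma_\prec>0$ on $\Omega$. The standard topological sorting argument shows that orders account for all tolerated maps.

**Proposition 1.** A map $\varepsilon:\Omega\to\mathbb R_{\ge0}$ is tolerated if and only if $\varepsilon<\gamma_\prec$ on $\Omega$ for some admissible order. Every order satisfies $\gamma_\prec\le\sigma$.

The best margin of an individual cell is therefore
$$\overline\gamma(q)=\sup_{\varepsilon\text{ tolerated}}\varepsilon(q)=\max_{\prec\text{ admissible}}\gamma_\prec(q)\le\sigma(q).$$
A greatest margin exists precisely when one order attains $\overline\gamma$ at every cell.

### 3.2 Random reordering

The construction uses two ways of measuring progress. The first is global, and the second is optimal at a given cell.

**Definition 2.** A *ranking* is a map $R:\Omega\to\mathbb R$, extended by $-\infty$ on $K$ and by $+\infty$ outside $Y$, such that $R(p)\le R(q)-1$ whenever $c(q,p)=0$. A *descent covector* of $q\in\Omega$ is a vector $\xi$ such that
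$$\|\xi\|_1=1,\qquad \xi\cdot z\le-\sigma(q)\quad\text{for all }z\in E(q).$$
A set of cells is *flat* if they have a common descent covector.

Every cell has a descent covector, obtained by separating the convex set $E(q)$ from the open ball of radius $\sigma(q)$. A ranking gives the margin
$$\gamma_R(q)=\eta\big(q,\{p:R(p)\le R(q)-1\}\big)\in(0,\sigma(q)].$$
Taking $R=T_0$ on $\Omega$ gives $\gamma_R=\gamma_{\rm fp}$.

Algorithm 1 maintains an ordered partition of $\Omega$ into blocks. To *sort* a block by a function means to replace it by its singletons in increasing order of that function, breaking ties in a fixed way.

---

**Algorithm 1: Computation of the order $\prec$**

**Input:** a ranking $R$ and a number $\beta\in(0,1)$.

Start with the single block $\Omega$. Let $k\ge0$ be the least integer with $2^k\lambda\ge\operatorname{diam}\Omega$. For $r=2^k\lambda,\dots,2\lambda,\lambda$, process each block $P$ present at the start of round $r$ as follows.

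1. If $P$ is flat, sort it by $\xi\cdot p$, where $\xi$ is a common descent covector, and go to the next block.
2. If $\kappa$ is constant on $P$ and $3\ell r\le\beta\min_P\sigma$, use *linear mode*: take a descent covector $\xi$ of some cell of $P$, and set $\phi_0(p)=\xi\cdot p$ and $\theta=\ell r/(2\lambda)$. Otherwise use *rank mode*: set $\phi_0=R$ and $\theta=1/(2\lambda)$.
3. Set $\phi_i(p)=\phi_0(p)+\theta p_i$ for $i=1,\dots,n$.
4. If $r=\lambda$, sort $P$ by $\phi_0$. Otherwise draw independent uniform $\zeta_0,\dots,\zeta_n\in[0,1)$, and give each $p\in P$ the label
$$\left(\left\lfloor\frac{4\phi_i(p)}{\theta r}+\zeta_i\right\rfloor\right)_{i=0,\dots,n}.$$
Replace $P$ by its classes of equal label, in increasing lexicographic order.

**Output:** the order of the resulting singletons.

---

All the functions $\phi_i$ decrease along nominal transitions, so no cut reverses such a transition. Their differences determine the coordinates, so the cuts halve the diameter bound. In linear mode, the cuts become more nearly parallel as the blocks shrink, and the loss of margin caused by a cut shrinks with them.

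The guarantee involves three local quantities:
$$\begin{aligned}
\omega_R(q)&=\max\{R(p)-R(q):p\in\Lambda,\ \|p-q\|\le2\lambda\},\\
\rho(q)&=\min\Big\{\frac{\beta\sigma(q)}{4\ell},\ \operatorname{dist}\big(q,\{p\in\Omega:\kappa(p)\ne\kappa(q)\}\big)\Big\},\\
\chi(q)&=\sup\{r\ge0:\Omega\cap(q+\mathcal B_r)\text{ is flat}\}.
\end{aligned}$$
The distance to the empty set is $\infty$.

**Theorem 1.** Consider the setting of Section 2, and let $\prec$ be the output of Algorithm 1.

(i) Every outcome is admissible and satisfies
$$\gamma_\prec\ge\min\{\gamma_R,(1-\beta)\sigma\}\ge(1-\beta)\gamma_R\quad\text{on }\Omega.$$

(ii) For every $q\in\Omega$ and $t\ge0$, with the convention $9\ell/0=\infty$,
$$\mathbb P\big[\gamma_\prec(q)<\sigma(q)-t\big]\le16(n+1)\lambda\left(\frac{1+\omega_R(q)}{\rho(q)}+\min\Big\{\frac{9\ell}{t},\frac{3}{\chi(q)}\Big\}\right).\tag{3}$$

Randomness affects the size of the margin but never its validity. With $R=T_0$, no cell loses more than the fraction $\beta$ of its fixed-point margin.

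## 4. Fast-sampled controllers

Fix $M\ge1$, let $0<\tau\le1/2$, and suppose that Assumption 1 holds with $\lambda=\ell=M\tau$.

**Definition 3.** A cell $q\in\Omega$ is *$M$-regular* if:

(a) every cell within distance $1/M$ of $q$ belongs to $\Omega$ and has input $\kappa(q)$;

(b) $T_{\tau/M}(q)\le M/\tau$.

Condition (b) says that the target is reached within time $M$ under velocity errors of size $1/M$. Condition (a) is local, and the controller may switch arbitrarily elsewhere along the trajectory. A Lipschitz feedback is covered by treating its closed loop as a system with one input.

The bound (3) is useful when the ranking varies slowly near $q$, which is not guaranteed for $T_0$. We obtain such a ranking by choosing the perturbation level at random. The next lemma shows that a small increase of this level compensates for a change of initial cell.

**Lemma 1.** Let $q\in\Omega$, let $m\ge1$ be an integer, and suppose that every cell within distance $2\lambda(m+1)$ of $q$ belongs to $\Omega$ and has input $\kappa(q)$. Put $\delta=2\lambda/m+2\ell\lambda+h$. Then
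$$T_s(p)\le T_{s+\delta}(q)\qquad\text{whenever }0\le s\le\lambda\text{ and }\|p-q\|\le2\lambda.$$

On $\Omega$, define $R_s=T_s$ where $T_s$ is finite, and $R_s=|\Omega|+T_0$ elsewhere. The following theorem is the main result.

**Theorem 2.** In the setting of this section, draw $s$ uniformly from $[\tau/(4M),\tau/(2M)]$, and run Algorithm 1 with $R=R_s$ and $\beta=1/2$. Every outcome is admissible. There is a constant $C$, depending only on $n$ and $M$, such that every $M$-regular cell $q$ satisfies:

(i) $\gamma_\prec(q)\ge\tau/(4M)$ in every outcome;

(ii) for every $t>0$,
$$\mathbb P\big[\gamma_\prec(q)<\sigma(q)-t\big]\le C\Big(\frac{\tau^2}{t}+\frac h\tau\Big);\tag{4}$$

(iii) the expected gap obeys
$$\mathbb E\big[\sigma(q)-\gamma_\prec(q)\big]\le C\Big(\tau^2\log\frac1\tau+h\Big);\tag{5}$$

(iv) if moreover $\chi(q)\ge1/M$, then $\mathbb P[\gamma_\prec(q)\ne\sigma(q)]\le C(\tau+h/\tau)$.

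Averaging (5) and using Proposition 1 gives, for every nonempty set $B$ of $M$-regular cells,
$$\langle\sigma\rangle_B-C\Big(\tau^2\log\frac1\tau+h\Big)\le\sup_{\varepsilon\text{ tolerated}}\langle\varepsilon\rangle_B\le\langle\sigma\rangle_B.$$
By Markov's inequality, one run achieves the lower bound with $2C$ in place of $C$ with probability at least $1/2$.

**Remark 1.** The ceiling also applies to the concrete system. Suppose that $E(q)\subseteq f(x,\kappa(q),D)-x+\mathcal B_\nu$ for a point $x$ of the cell $q$. A perturbation of radius $\sigma(q)+\nu$ can then hold the state at $x$ forever. If this inclusion holds throughout $B$ with $\nu=O(h+\tau^2)$, no other method of certification can improve the mean margin by more than the order of the error in (5).

**Remark 2.** Some restriction on switching is necessary. Consider $x^+=x+\tau u$ in the plane, with exact reachable sets and $\tau\in h\mathbb Z$. Apply $u=(a,1)$ and $u=(a,-1)$ on alternating horizontal strips of height $\tau$, where $h/\tau<a<1$. Then $\sigma=\tau-h$. However, a perturbation of size $a\tau$ creates two-cycles between corresponding cells of paired strips. One cell of each pair therefore has margin at most $a\tau$.

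## 5. Comparison of robustness margins

A cell with a large fixed-point margin forces a nearby cell to have a small one. This gives the following bounds, which require neither fast sampling nor uniform robustness.

**Theorem 3.** Consider the setting of Section 2. Let $B\subseteq\Omega$ be a cube of $m^n$ cells, of side $b=mh$, on which $\kappa$ is constant. Then
$$\langle\gamma_{\rm fp}\rangle_B\le\frac12\min_B\sigma+h+\ell b+\frac{n\lambda^2}{4b}.\tag{6}$$
If $b\ge2\lambda+2h$, then also $\min_B\gamma_{\rm fp}\le(1+\ell)h$.

**Corollary 1.** In the setting of Theorem 2, let $B$ be a cube of $M$-regular cells of side at least $1/M$. There is an admissible order with $\min_B\gamma_\prec\ge\tau/(4M)$ and
$$\langle\gamma_{\rm fp}\rangle_B\le\tfrac12\langle\gamma_\prec\rangle_B+C'(\tau^{3/2}+h),$$
where $C'$ depends only on $n$ and $M$.

Thus, as $\tau\to0$ and $h/\tau\to0$, reordering multiplies the mean margin on $B$ by at least $2-o(1)$, and its minimum by an unbounded factor. The controller and the abstraction are unchanged.

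The factor $1/2$ in (6) is attained. Take $x^+=x-\tau$ with exact reachable sets, $\tau=(k+1)h$, and a long target interval ending at the cell $0$. Then $\sigma=kh$. Each full layer contains $k$ cells, whose fixed-point margins are $h,2h,\dots,kh$, with mean $(\sigma+h)/2$. Ordering the cells from left to right gives the margin $\sigma$ everywhere.

## 6. Examples

### 6.1 Double integrator

Consider the double integrator of [1] with a reachability or recurrence controller, and use interval hulls as over-approximations. The set $E(q,v)$ is a box with center $(\tau q_2+\tau^2v/2,\ \tau v)$ and half-widths $h+\tau h/2+0.005\tau^2$ and $h+0.01\tau$. Hence
$$\sigma(q)=\tau\max\{|q_2|,\ |\kappa(q)|-0.01\}+O(\tau^2+h).$$

Near a regular cell at which the two terms differ by a fixed amount, one signed coordinate vector is a common descent covector when $\tau+h/\tau$ is small. After enlarging $M$, Theorem 2(iv) shows that the margin at this cell is exactly $\sigma(q)$ with probability $1-O(\tau+h/\tau)$.

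### 6.2 Nonholonomic integrator

We now show that the logarithm in (5) is necessary. Consider a form of Brockett's integrator [16] with a vertical drift, driven by the disturbance:
$$x^+=x+\tau\,(d_1,\ d_2,\ 1+x_1d_2),\qquad d\in[-2,2]^2.\tag{7}$$
There is a single input. Let $1/\tau$ and $\tau^2/h$ be positive integers, with $\tau\le1/2$, and set
$$X_d=\{q\in\Lambda:\|q\|\le\tfrac18\},\qquad X_T=\{q\in X_d:q_3\ge\tfrac1{100}\}.$$
Let $Y$ be the winning set for reachability.

Put $G(a)=\{(d_1,d_2,1+ad_2):d\in[-2,2]^2\}$. The set $q+\tau G(q_1)+\mathcal B_h$ over-approximates the image of the cell $q$, and gives
$$E(q)=\tau G(q_1)+\mathcal B_{3h/2}.$$
Assumption 1 holds with $\lambda=\ell=400\tau$. Let $B=\{q\in\Lambda:\|q\|\le1/400\}$.

**Theorem 4.** There are absolute constants $\tau_0,C_1,C_2>0$ such that, for this abstraction and $\tau\le\tau_0$, every cell of $B$ is $400$-regular and the following hold.

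(i) For every order and every integer $1\le k\le1/(3200\tau)$, at least a fraction $1/(432k)$ of the cells of $B$ satisfy $\gamma_\prec\le\sigma-k\tau^2/3$.

(ii) The smallest mean gap to the individual optima satisfies
$$C_1\tau^2\log\frac1\tau\ \le\min_{\prec\text{ admissible}}\langle\overline\gamma-\gamma_\prec\rangle_B\ \le\ C_2\tau^2\log\frac1\tau .$$

Part (i) matches the tail bound (4), and part (ii) matches (5). The grid may be arbitrarily fine, so refining it does not remove the gap. The cause is the vertical displacement produced by going around a horizontal square. It closes a loop of $16k$ steps with perturbations about $k\tau^2$ below the stall bound. Every dyadic range of $k$ then contributes a loss of order $\tau^2$ to the mean.

## 7. Conclusion

For fast-sampled reachability and recurrence controllers with convex Lipschitz displacement sets, the best mean margin on regular cells equals the mean stall bound up to $O(\tau^2\log(1/\tau)+h)$. The dependence on $\tau$ is optimal. The fixed-point margin asymptotically captures at most half of this value.

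The larger margins preserve the specification but need not preserve the nominal time to the target. Their mean essentially measures the speed of the closed loop, so it should not be read as a tolerable constant perturbation. The constants have not been optimized, and the bounds are informative only for small sampling periods. The optimal margin in regions where the controller chatters, and the extension to persistence, remain open.

## Appendix

### A. Proof of Proposition 1

If $\varepsilon<\gamma_\prec$, every step of an $\varepsilon$-path leads to $K$ or to an earlier cell of $\Omega$. Every path therefore ends in $K$.

Conversely, let $\varepsilon$ be tolerated, and draw an edge from $q\in\Omega$ to $p$ when $c(q,p)\le\varepsilon(q)$. No edge leaves $Y$, and there is no cycle in $\Omega$. Order $\Omega$ so that every edge within it leads to an earlier cell. Each $p\notin K\cup\{p'\in\Omega:p'\prec q\}$ then has $c(q,p)>\varepsilon(q)$. The minimum defining $\gamma_\prec(q)$ is attained, so $\gamma_\prec(q)>\varepsilon(q)\ge0$.

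Finally, $q$ does not precede itself, so $\gamma_\prec(q)\le c(q,q)$. ∎

### B. Proof of Theorem 1

*Diameters.* Every block has diameter at most $r$ at the start of round $r$. This holds initially. If $p$ and $p'$ receive the same label in round $r$, then $|\phi_i(p)-\phi_i(p')|<\theta r/4$ for $i=0,\dots,n$. Since $\theta p_i=\phi_i(p)-\phi_0(p)$, it follows that $\|p-p'\|<r/2$.

*Three inequalities.* Let $q$ and $p$ belong to the same block $P$ in round $r$, with $c(q,p)<\sigma(q)$. Choose $z\in E(q)$ with $\|p-q-z\|=c(q,p)$. Since $\|z\|\le\lambda$ and $\sigma(q)\le\lambda$, we have
$$\|p-q\|<2\lambda.\tag{8}$$

If $P$ is flat, its covector satisfies
$$\xi\cdot(p-q)\le c(q,p)-\sigma(q)<0.\tag{9}$$

In linear mode, let $\xi$ be a descent covector of $a\in P$. Since $d_H(E(q),E(a))\le\ell r$,
$$\xi\cdot z\le-\sigma(a)+\ell r\le-\sigma(q)+2\ell r.$$
By (8), $\theta\|p-q\|\le\ell r$. Hence
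$$\phi_i(p)-\phi_i(q)\le c(q,p)-\sigma(q)+3\ell r,\qquad i=0,\dots,n.\tag{10}$$

In rank mode, (8) gives
$$\phi_i(p)-\phi_i(q)<R(p)-R(q)+1,\qquad i=0,\dots,n.\tag{11}$$

*Part (i).* Let $q\in\Omega$ and $p\notin K$ satisfy
$$c(q,p)<\min\{\gamma_R(q),(1-\beta)\sigma(q)\}.$$
Then $R(p)\le R(q)-1$, so $p\in\Omega\setminus\{q\}$.

While $p$ and $q$ share a block, every function used on that block is strictly smaller at $p$ than at $q$. For a flat block this is (9). In linear mode it follows from (10) and $3\ell r\le\beta\sigma(q)$. In rank mode it follows from (11).

The label of $p$ is therefore componentwise at most that of $q$, and sorting puts $p$ first. Since the two cells are eventually separated, $p\prec q$. This proves the first inequality in (i). The second inequality and admissibility follow from $0<\gamma_R\le\sigma$.

*Part (ii).* Put $\widehat r=\max\{t/(3\ell),\chi(q)\}$, so that the minimum in (3) equals $3/\widehat r$. We may assume that the right side of (3) is less than one. Then $\omega_R(q)<\infty$, $\rho(q)>\lambda$ and $\widehat r>\lambda$.

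Let
$$J=\{p\in\Lambda\setminus K:c(q,p)<\sigma(q)-t\}.$$
Its cells satisfy (8), so $\omega_R(q)<\infty$ implies $J\subseteq\Omega\setminus\{q\}$.

If $\gamma_\prec(q)<\sigma(q)-t$, some cell of $J$ is placed after $q$. There is then a round in which a cell of $J$ starts in the block $P$ of $q$ and is moved to a later block than $q$. Call this a *failure* in that round. By (9), no failure occurs when $P$ is flat.

For the other two cases, condition on the earlier rounds. We use the fact that, for $y\in\mathbb R$, $a\ge0$ and $\zeta$ uniform on $[0,1)$,
$$\mathbb P\big[\lfloor y+a+\zeta\rfloor>\lfloor y+\zeta\rfloor\big]\le a.\tag{12}$$

Suppose that $P$ is in linear mode. It is not flat, so $r\ge\chi(q)$. By (10), a failure also requires $3\ell r>t$. Thus $r\ge\widehat r>\lambda$, and the round uses labels. A failure requires some component of the label of a cell of $J\cap P$ to exceed that of $q$. By (10), all these cells satisfy $\phi_i(p)\le\phi_i(q)+3\ell r$. Applying (12) to each component bounds the failure probability by
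$$(n+1)\frac{12\ell r}{\theta r}=\frac{24(n+1)\lambda}{r}.$$

Suppose that $P$ is in rank mode. Then $r\ge\rho(q)$. Indeed, if $r<\rho(q)$, the input is constant on $P$ and $\ell r<\beta\sigma(q)/4$. This gives $\min_P\sigma\ge3\sigma(q)/4$ and $3\ell r\le\beta\min_P\sigma$, which selects linear mode. In particular $r>\lambda$, and (11) and (12) bound the failure probability by
$$(n+1)\frac{4(1+\omega_R(q))}{\theta r}=\frac{8(n+1)\lambda(1+\omega_R(q))}{r}.$$

The sum of $1/r$ over rounds with $r\ge a$ is at most $2/a$. Summing the two bounds over $r\ge\widehat r$ and $r\ge\rho(q)$, respectively, gives (3). ∎

### C. Proof of Lemma 1

Let $p^0=p,p^1,\dots$ be an $s$-path. Each step has length at most $\lambda+s\le2\lambda$, so $\|p^k-q\|\le2\lambda(k+1)$. By induction, $p^0,\dots,p^m$ exist, belong to $\Omega$, and have input $\kappa(q)$.

For $0\le k\le m$, obtain $w^k\in\Lambda$ by rounding each coordinate of $(1-k/m)(q-p)$ to a nearest multiple of $h$. Put $w^k=0$ for $k>m$. Then $w^0=q-p$ and $w^m=0$, and each coordinate of $w^k$ lies between $0$ and that of $w^0$. Consequently,
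$$\|w^k\|\le2\lambda,\qquad\|w^k-w^0\|\le2\lambda,\qquad\|w^{k+1}-w^k\|\le2\lambda/m+h.$$

Set $q^k=p^k+w^k$. Then $q^0=q$ and, for $k\le m$,
$$\|q^k-q\|\le\|p^k-p\|+\|w^k-w^0\|\le2\lambda(m+1).$$
These cells also belong to $\Omega$ and have input $\kappa(q)$. For $k<m$, Assumption 1 gives
$$c(q^k,q^{k+1})\le c(p^k,p^{k+1})+\|w^{k+1}-w^k\|+\ell\|w^k\|\le s+\delta.$$

Thus $(q^k)$ is an $(s+\delta)$-path from $q$ that coincides with $(p^k)$ from step $m$ onward. If $T_{s+\delta}(q)$ is finite, both paths end in $K$ within that number of steps. ∎

### D. Proof of Theorem 2

*The ranking.* Let $p,q\in\Omega$ with $c(q,p)=0$. If $T_s(q)<\infty$, then $R_s(p)\le R_s(q)-1$ by (1). Otherwise,
$$R_s(p)\le|\Omega|+T_0(p)\le R_s(q)-1.$$
No nominal transition from $\Omega$ leaves $Y$. Hence $R_s$ is a ranking, and every outcome is admissible by Theorem 1(i).

*Part (i).* Let $q$ be $M$-regular. The constant sequence at $q$ is not a $\tau/M$-path, so $\sigma(q)>\tau/M$. Since $T_s(q)<\infty$, equation (1) gives $\gamma_{R_s}(q)>s$. By Theorem 1(i),
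$$\gamma_\prec(q)\ge\min\{s,\sigma(q)/2\}\ge\tau/(4M).$$

*Parts (ii)–(iv).* Below, $C$ may increase from line to line and depends only on $n$ and $M$. Since $\sigma(q)\le M\tau$, it suffices to prove (4) for $t\le M\tau$, in which case $\tau\le M\tau^2/t$. If $\tau+h/\tau$ exceeds a positive constant depending on $M$, all three claims hold by enlarging $C$. We may therefore assume that $\tau+h/\tau$ is sufficiently small.

Take $m=\lfloor1/(2M\lambda)\rfloor-1$. Then $m\ge1/(4M\lambda)\ge1$ and $2\lambda(m+1)\le1/M$. Lemma 1 applies, with
$$\delta\le10M^3\tau^2+h\le\tau/(2M).$$

Write $s_0=\tau/(4M)$. For $s\in[s_0,2s_0]$ and $\|p-q\|\le2\lambda$, the lemma gives
$$T_s(p)\le T_{s+\delta}(q)\le M/\tau.$$
Thus $R_s=T_s$ at these cells, and $\omega_{R_s}(q)\le T_{s+\delta}(q)-T_s(q)$. Averaging over $s$ yields
$$\mathbb E\,\omega_{R_s}(q)\le\frac1{s_0}\left(\int_{2s_0}^{2s_0+\delta}T_s(q)\,ds-\int_{s_0}^{s_0+\delta}T_s(q)\,ds\right)\le\frac{4M^2\delta}{\tau^2}\le C\Big(1+\frac h{\tau^2}\Big).$$

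Condition (a) and $\sigma(q)>\tau/M$ give $\rho(q)\ge1/(8M^2)$. Averaging (3) over $s$, we obtain
$$\mathbb P\big[\gamma_\prec(q)<\sigma(q)-t\big]\le C\left(\tau+\frac h\tau+\min\Big\{\frac{\tau^2}t,\frac\tau{\chi(q)}\Big\}\right).$$
This proves (ii), and taking $t=0$ proves (iv). Finally,
$$\mathbb E\big[\sigma(q)-\gamma_\prec(q)\big]\le\tau^2+\int_{\tau^2}^{M\tau}C\Big(\frac{\tau^2}t+\frac h\tau\Big)\,dt,$$
which gives (iii). ∎

### E. Proof of Theorem 3

We first show that, for $p,q\in B$,
$$T_0(p)<T_0(q)\quad\Longrightarrow\quad\gamma_{\rm fp}(p)\le(1+\ell)\|p-q\|.\tag{13}$$
By (1), $q$ has a nominal successor $q'$ with $T_0(q')=T_0(q)-1\ge T_0(p)$. Hence $\gamma_{\rm fp}(p)\le c(p,q')$. Since $q'-q\in E(q)$, Assumption 1 gives $c(p,q')\le(1+\ell)\|p-q\|$.

*The minimum.* If $b\ge2\lambda+2h$, a central cell of $B$ has its nominal successors in $B$. Thus $T_0$ is not constant on $B$. It differs at two adjacent cells, and (13) gives the stated bound.

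*The mean.* Choose $a\in B$ minimizing $\sigma$, and put $\sigma_B=\sigma(a)$. Choose $z\in E(a)$ with $\|z\|=\sigma_B$, and let $e=h+\ell b$. For $u\in[0,1]$, define
$$A_u=\{q\in B:\gamma_{\rm fp}(q)>u\sigma_B+e\}.$$
Obtain $w\in\Lambda$ by rounding each coordinate of $uz$ toward zero. Then $\|w\|\le u\sigma_B$ and $\|w-uz\|\le h$.

We claim that $A_{1-u}+w$ and $A_u$ are disjoint. Let $q\in A_{1-u}$, and suppose that $p=q+w\in B$. Then
$$c(q,p)\le\|w-z\|+\ell b\le(1-u)\sigma_B+e<\gamma_{\rm fp}(q),$$
so $T_0(p)<T_0(q)$. Since $\|w\|\le b$, inequality (13) gives $\gamma_{\rm fp}(p)\le u\sigma_B+\ell b$. Therefore $p\notin A_u$.

It follows that
$$|A_{1-u}|+|A_u|\le|B\cup(B+w)|\le|B|\Big(1+\frac{nu\sigma_B}{b}\Big).$$
On $B$ we have $\gamma_{\rm fp}\le\sigma\le\sigma_B+e$. Integrating over $u$ thus gives
$$\sum_{q\in B}\big(\gamma_{\rm fp}(q)-e\big)\le\sigma_B\int_0^1|A_u|\,du\le\frac{\sigma_B|B|}{2}\Big(1+\frac{n\sigma_B}{2b}\Big).$$
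Since $\sigma_B\le\lambda$, this proves (6). ∎

### F. Proof of Corollary 1

Pack $B$ with disjoint grid cubes of side $b=h\lceil\sqrt\tau/h\rceil\in[\sqrt\tau,\sqrt\tau+h]$. This leaves at most a fraction $nMb$ of its cells uncovered. Apply (6) to each small cube, and use $\gamma_{\rm fp}\le M\tau$ on the remaining cells. We obtain
$$\langle\gamma_{\rm fp}\rangle_B\le\tfrac12\langle\sigma\rangle_B+O(\tau^{3/2}+h),$$
with a constant depending only on $n$ and $M$.

By Theorem 2(iii), some outcome satisfies $\langle\sigma-\gamma_\prec\rangle_B\le C(\tau^2\log(1/\tau)+h)$. This outcome also satisfies Theorem 2(i). Since $\tau^2\log(1/\tau)=O(\tau^{3/2})$, the result follows. ∎

### G. Proof of Theorem 4

Throughout, $\tau$ is sufficiently small. Recall that $h\le\tau^2$.

*Regularity.* Under a perturbation of radius $\tau/8$, every step $w$ from a cell of $X_d$ satisfies $w_3\ge\tau/2$ and $\|w\|\le5\tau/2\le5w_3$.

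Start from $\|q\|\le1/200$, and stop when the third coordinate first reaches $1/100$. The total rise is at most $3/200+5\tau/2$. All visited cells therefore have norm at most
$$\frac1{200}+5\Big(\frac3{200}+\frac{5\tau}2\Big)<\frac18.$$
The sequence thus stays in $X_d$ and reaches $X_T$ within $1/\tau$ steps. Each visited cell is winning, since the same argument covers its nominal continuations.

Hence all cells with $\|q\|\le1/200$ belong to $\Omega$ and satisfy $T_{\tau/8}(q)\le1/\tau$. Every cell of $B$ is therefore $400$-regular.

*The cost of a step.* Let $p\in B$, and let $w\in\Lambda$ satisfy $|w_1|,|w_2|\le\tau$ and
$$a:=w_3-p_1w_2\in[0,\tau/2].$$
The set $\tau G(p_1)$ lies in the plane $z_3-p_1z_2=\tau$. The distance from $w$ to this plane is $r=(\tau-a)/(1+|p_1|)$, and it is attained at $w+r(0,-\operatorname{sgn}p_1,1)$. The first two coordinates of that point have absolute value at most $2\tau$, so it belongs to $\tau G(p_1)$.

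Since $r\ge3h/2$, we obtain $c(p,p+w)=r-3h/2$. Comparing with the case $w=0$ gives
$$c(p,p+w)=\sigma(p)-\frac{a}{1+|p_1|}.\tag{14}$$

*Loops.* Let $B'=\{q\in\Lambda:\|q\|\le1/800\}$, so that $|B'|\ge|B|/27$. Fix an integer $1\le k\le1/(3200\tau)$. For $q\in B'$, let $\mu$ be the multiple of $h$ nearest to $\tau q_1$, with ties rounded down. Starting at $q$, take $4k$ steps of each of the following types, in this order:
$$(0,\tau,\mu+k\tau^2),\qquad(\tau,0,k\tau^2),\qquad(0,-\tau,-\mu-3k\tau^2),\qquad(-\tau,0,k\tau^2).$$
These are lattice vectors with sum zero, so they form a closed loop of $16k$ steps.

The third component of each step has absolute value at most $\tau/4$. The loop therefore stays within distance $4k\tau\le1/800$ of $q$, and lies in $B$.

The first coordinate equals $q_1$ on the first side and $q_1+4k\tau$ on the third. On the four sides, the quantity $a$ in (14) is, respectively,
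$$k\tau^2+(\mu-\tau q_1),\qquad k\tau^2,\qquad k\tau^2-(\mu-\tau q_1),\qquad k\tau^2.$$
Since $|\mu-\tau q_1|\le\tau^2/2$, these values lie in $[k\tau^2/2,\,2k\tau^2]\subset[0,\tau/2]$. By (14), every step $p\to p'$ of the loop satisfies
$$c(p,p')\le\sigma(p)-k\tau^2/3.$$

*Part (i).* Fix an order, and let $p$ be the earliest cell of a loop. Its successor $p'$ on the loop does not precede it, so
$$\gamma_\prec(p)\le c(p,p')\le\sigma(p)-k\tau^2/3.\tag{15}$$

For fixed $j$, the $j$-th cell of the loop from $q$ is $q$ plus an offset. The first two coordinates of this offset do not depend on $q$, and the third depends only on $q_1$. The map from $q$ to the $j$-th cell is therefore injective, and each cell lies on at most $16k$ of the loops.

Each of the $|B'|$ loops contains a cell satisfying (15). There are thus at least $|B'|/(16k)\ge|B|/(432k)$ such cells.

*Part (ii).* Since $\sigma-\gamma_\prec\ge0$, summing (i) over $k$ gives, for every order,
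$$\langle\sigma-\gamma_\prec\rangle_B\ge\frac{\tau^2}{3}\sum_{1\le k\le1/(3200\tau)}\frac1{432k}\ge\frac{\tau^2}{1296}\log\frac1{3200\tau}.\tag{16}$$

Let $C$ be the constant of Theorem 2 for $n=3$ and $M=400$. At $t=2C\tau^2$, the right side of (4) is at most $1/2+C\tau<1$. For each $q\in B$, some admissible order therefore has $\gamma_\prec(q)\ge\sigma(q)-2C\tau^2$. Hence $\overline\gamma\ge\sigma-2C\tau^2$ on $B$.

Together with (16), this proves the lower bound for sufficiently small $\tau$. The upper bound follows from (5), since $\overline\gamma\le\sigma$ and $h\le\tau^2$. ∎
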